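# Worst-case sample size of sparse Bayesian infinite factor models

Claude

*Autonomous unpublished manuscript*

## Summary

The multiplicative gamma process prior supports every $p\times p$ covariance matrix, and its posterior is consistent for fixed $p$. We determine how large the sample size $n$ must be for the posterior to be uniformly accurate as $p$ grows. For fixed hyperparameters with $a_2>2$, the answer is of exact order $pk\log p$ over covariance matrices with at most $k$ factors, residual variances at least one and polynomially bounded eigenvalues, where $k\to\infty$. Without a restriction on $k$ it is $p^2\log p$. This holds even for entrywise error, for which the sample covariance matrix needs only $n\gg\log p$. The lower bound comes from a correctly specified model with sparse loadings and slightly negatively correlated factors. The posterior concentrates near the covariance matrix that uncorrelated factors would produce, so two variables with correlation near $-1$ are reported as nearly uncorrelated. We prove this for a class of priors that also contains point mass mixtures, for which it occurs at $n=p^a$ for every $1<a<2$.

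*Some key words*: Correlated factors; Covariance matrix; Lower bound; Multiplicative gamma process; Posterior inconsistency; Sparsity.

## 1. Introduction

Bhattacharya & Dunson (2011) model a covariance matrix as $\Omega=\Lambda\Lambda^{\mathrm T}+\Sigma$, where $\Lambda$ has infinitely many columns and $\Sigma$ is diagonal. Global scales shrink the later columns, and local scales encourage sparsity within columns. They prove that every sup-norm neighbourhood of every covariance matrix has positive prior probability, and deduce weak consistency for fixed $p$. Since a correlation among the factors can be absorbed into the loadings, their use of independent factors appears to cost nothing when only $\Omega$ is of interest. They also report robustness to correlated factors in simulations.

Later work clarified the shrinkage properties of this prior (Durante, 2017) and proposed alternatives (Legramanti et al., 2020; Schiavon et al., 2022). Contraction rates in growing dimension are known for other priors. Pati et al. (2014) and Ohn et al. (2024) obtain operator norm rates for sparse loadings that are nearly optimal for a bounded number $k$ of factors. Their bounds grow like $k^{3/2}$ and $k^{1/2}$ respectively, and they do not show that the posterior really deteriorates with $k$.

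The closest negative results concern dimensions at least comparable to the sample size. Ma & Liu (2022) show that diffuse slabs inflate the loadings when the average number of nonzero entries per column is at least $n$. Sarkar et al. (2023) prove operator norm inconsistency under priors of inverse Wishart type when $p/n$ has a positive limit. Hirose & Yamamoto (2014) observe that penalized orthogonal factor analysis can miss sparse loadings when the factors are correlated. In other models, shrinkage and sparsity are known to carry a worst-case price (Leeb & Pötscher, 2008; Bhattacharya et al., 2016).

We show that sparse factor posteriors can miss $\Omega$ itself with $n$ as large as a constant times $p^2\log p$, when the eigenvalues may grow polynomially in $p$. In our example the true matrix and the one preferred by the posterior differ by rank one, so the log likelihood favours the truth by only $O(n)$. The difference has the wrong sign to be represented by an extra column. Representing it requires many more appreciable loadings overall, and with $k$ factors the log prior penalizes these by order $pk\log p$. The main work is to exclude every cheaper representation, with any number of columns and any global scales. A matching upper bound follows from a quantitative form of the support theorem. Thus the prior mass argument of Schwartz (1965), on which the original consistency theorem rests, already gives the correct order of sample size.

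## 2. Sparse factor priors

### 2·1. *Model and notation*

The data $Y=(y_1,\ldots,y_n)$ are independent $N_p(0,\Omega_0)$ vectors, with expectation $E_0$. They are modelled as $N_p(0,\Omega)$, where $\Omega=(\omega_{rs})=\Lambda\Lambda^{\mathrm T}+\Sigma$, $\Lambda=(\lambda_{jh})$ has columns $\lambda_1,\lambda_2,\ldots$, and $\Sigma=\mathrm{diag}(\sigma_1^2,\ldots,\sigma_p^2)$. After the local scales are integrated out, the multiplicative gamma process prior is

$$
\lambda_{jh}=\tau_h^{-1/2}\xi_{jh},\quad \xi_{jh}\sim t_\nu,\quad \tau_h=\delta_1\cdots\delta_h,\quad \sigma_j^{-2}\sim\mathrm{Ga}(a_\sigma,b_\sigma).\tag{1}
$$

Here $\delta_1\sim\mathrm{Ga}(a_1,1)$, $\delta_l\sim\mathrm{Ga}(a_2,1)$ for $l\ge2$, and the $\xi_{jh}$, $\delta_l$ and $\sigma_j$ are independent. We fix arbitrary $\nu,a_1,a_\sigma,b_\sigma>0$ and $a_2>2$. The last condition is the one used in Theorem 1 of Bhattacharya & Dunson (2011).

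Limits are taken as $p\to\infty$, with $n=n_p$. An event holds with posterior probability tending to one if $E_0\Pi(\text{event}\mid Y)\to1$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $d_\infty$ for the largest entrywise difference, and $N(A)$ for the number of nonzero entries of $A$. Inequalities between symmetric matrices refer to the positive semidefinite order. Proofs are in the Appendix.

### 2·2. *Properties of the prior*

We first quantify the support of (1). The bound depends on the number of nonzero loadings, although the prior has no point mass at zero. Its later columns have very small scale and polynomial tails, and so act like a spike and a slab.

**Proposition 1.** *Fix $B\ge1$. Under (1), there is a constant $C$ such that the following holds for all large $p$. Let $\Omega_1=\Lambda_1\Lambda_1^{\mathrm T}+\Sigma_1\le p^BI$, where $\Lambda_1$ has at most $p$ columns and $\Sigma_1\ge\sigma^2I$ is diagonal, with $\sigma^2\ge p^{-B}$. Then*

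$$
\log\Pi\{d_\infty(\Omega,\Omega_1)\le p^{-B}\}\ge-C\{N(\Lambda_1)+p\}\log p-b_\sigma p/\sigma^2 .
$$

The lower bound uses only three properties of a prior $\Pi$ on $(\Lambda,\Sigma)$. We always assume that $\Lambda\Lambda^{\mathrm T}$ is finite and that $\Sigma$ is diagonal and positive definite. The third property refers to a given loading size $M=M_p\ge1$.

*Condition* 1. We have $\lambda_{jh}=\rho_hb_{jh}\xi_{jh}$, where $\rho_h\ge0$ and $b_{jh}\in\{0,1\}$. The $\xi_{jh}$ are independent of each other and of $(\rho,b)$. Their common law does not depend on $p$, has a bounded density and has a finite moment of some positive order.

*Condition* 2. For large $p$, $\Pi(\sum_{h>e^p}\|\lambda_h\|^2>1)\le\exp(-p^3)$.

*Condition* 3. There is $C_0>0$ such that, uniformly over $k\le p$ and $A\in\{-1,0,1\}^{p\times k}$,

$$
\log\Pi\{d_\infty(\Omega,M^2AA^{\mathrm T}+I)\le p^{-3}\}\ge-C_0N(A)\log p-o(n).
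$$

Condition 1 leaves the joint law of the column scales and the sparsity pattern unrestricted. Condition 2 is a very weak truncation bound. Condition 3 says that the prior rewards sparsity, and is the kind of estimate ordinarily used to prove fast contraction.

**Proposition 2.** *Suppose that $n/(p\log p)\to\infty$. Conditions 1–3 hold in each of the following cases.*

(i) *The prior is (1), and $M$ is bounded by a fixed power of $p$.*

(ii) *We have $M=1$, the number of columns is Poisson with fixed mean, and $\Sigma$ is as in (1). Given $\pi\sim\mathrm{Be}(1,b_\pi)$, where $1\le b_\pi\le p^3$, the loadings are independently zero with probability $1-\pi$ and otherwise drawn from a fixed normal or Laplace law.*

The loadings prior in (ii) is of the point mass mixture type studied by Pati et al. (2014).

## 3. Negatively correlated factors

### 3·1. *Construction*

We need a sparse loadings matrix for which combinations of many columns have many appreciable entries. For $x\in\mathbb R^K$, let $r_m(x)$ be the distance from $x$ to the set of vectors with at most $m$ nonzero entries. In particular, $r_0(x)=\|x\|$.

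**Lemma 1.** *For every $\alpha\in(0,1)$ there is $c_\alpha\in(0,\alpha/256]$ with the following property. Let $K\le c_\alpha p$ be even. Let the first two rows of the $p\times K$ matrix $A$ be the indicators of the first and second halves of $\{1,\ldots,K\}$. Let its other entries be independent, equal to $1$ and $-1$ with probability $\alpha/2$ each, and zero otherwise. With probability tending to one:*

(a) *$(\alpha p/2)I\le A^{\mathrm T}A\le2\alpha pI$, and hence $N(A)\le2\alpha pK$;*

(b) *for every $x\in\mathbb R^K$ and every integer $0\le m\le1/\alpha-1$, at least $\alpha(m+1)p/64$ entries of $Ax$ have absolute value at least $(\alpha/2)^{1/2}r_m(x)$.*

Fix any realization of $A$ satisfying (a) and (b). For $\theta\in(0,1)$ and $w=K^{-1/2}(1,\ldots,1)^{\mathrm T}$, define

$$
\Omega_0=M^2A(I-\theta ww^{\mathrm T})A^{\mathrm T}+I,\qquad \Omega_1=M^2AA^{\mathrm T}+I.\tag{2}
$$

Under $\Omega_0$, the loadings lie in $\{0,\pm M\}$, the residual variances equal one, and any two factors have correlation $-\theta/(K-\theta)$. The model is correctly specified, because $\Omega_0$ is also generated by $K$ independent factors with loadings $MA(I-\theta ww^{\mathrm T})^{1/2}$.

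### 3·2. *Concentration of the posterior*

**Theorem 1.** *Assume Conditions 1–3, and fix $\theta,\varepsilon\in(0,1)$ and $\gamma>0$. There are positive constants $\alpha,c,c'$, depending only on $\theta,\varepsilon,\gamma,C_0$ and the law of $\xi_{jh}$, such that the following holds. Suppose that $\kappa=n/(p\log p)$ satisfies*

$$
\kappa\to\infty,\qquad \kappa\le cp,\qquad M^2\min(\kappa,p/\kappa)\ge p^\gamma.\tag{3}
$$

*Put $K=2\lfloor c'\kappa\rfloor$, and generate the data from $\Omega_0$ in (2). Then, with posterior probability tending to one,*

$$
(1-\varepsilon)\Omega_1\le\Omega\le(1+\varepsilon)\Omega_1 .
$$

With $M=1$, condition (3) allows $n=p^a$ for any $1<a<2$, and both priors in Proposition 2 are covered. With $M=p^{\gamma/2}$, it allows $n$ up to $cp^2\log p$ under (1).

The error is visible in the first two variables alone. Write $\Omega_0=(\omega^0_{rs})$.

**Corollary 1.** *In Theorem 1, the true correlation between the first two variables tends to $-\theta/(2-\theta)$. With posterior probability tending to one, their correlation under $\Omega$ has absolute value at most $\varepsilon/(1-\varepsilon)$. Moreover, the posterior mean satisfies*

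$$
E(\omega_{11}\mid Y)/\omega^0_{11}\ge2(1-\varepsilon)/(2-\theta)-o_P(1).
$$

Thus the posterior mean can nearly double a variance for which there are $n$ direct observations. The next result shows that the sign of the factor correlation is responsible.

**Proposition 3.** *In case (i) of Proposition 2, the constants in Theorem 1 can be chosen so that the following also holds, with the same $n$, $M$ and $A$. If the data are generated from $\Omega_+=M^2A(I+\theta ww^{\mathrm T})A^{\mathrm T}+I$, then $(1-\varepsilon)\Omega_+\le\Omega\le(1+\varepsilon)\Omega_+$ with posterior probability tending to one.*

The size of the marginal variances is not the cause. When $M=1$, the average diagonal entry of $\Omega_0/\kappa$ is of order one. Under (1), the rescaled prior of $(\kappa^{1/2}\Lambda,\kappa\Sigma)$ also satisfies Conditions 1–3, as checked in the proof of Proposition 2. Theorem 1 therefore holds for (1) with both matrices in (2) divided by $\kappa$.

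## 4. Sample size required for uniform accuracy

### 4·1. *Matching bounds*

Let $\mathcal F(k,B)$ consist of the matrices $\Omega_0=\Lambda_0\Lambda_0^{\mathrm T}+\Sigma_0\le p^BI$ for which $\Lambda_0$ has at most $k$ columns and $\Sigma_0\ge I$ is diagonal. In particular, $\mathcal F(p,B)$ is the set of all covariance matrices with eigenvalues in $[1,p^B]$. We measure error in the sup-norm on the correlation scale, and put

$$
d(\Omega,\Omega_0)=\max_{r,s}\frac{|\omega_{rs}-\omega^0_{rs}|}{(\omega^0_{rr}\omega^0_{ss})^{1/2}},\qquad
R_p=\sup_{\Omega_0\in\mathcal F(k,B)}E_0\Pi\{d(\Omega,\Omega_0)>\varepsilon\mid Y\}.
$$

**Theorem 2.** *Let the prior be (1), and fix $B>1$ and $\varepsilon\in(0,1)$. There are constants $0<c<C<\infty$ such that, for every sequence $1\le k=k_p\le p$:*

(i) *if $n\ge Cpk\log p$, then $R_p\to0$;*

(ii) *if $n\le cpk\log p$ and $n/(p\log p)\to\infty$, then $R_p\to1$.*

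*Both statements remain true when $d(\Omega,\Omega_0)$ is replaced by $\|\Omega_0^{-1/2}\Omega\Omega_0^{-1/2}-I\|$.*

For comparison, $S=n^{-1}\sum_iy_iy_i^{\mathrm T}$ is uniformly consistent in $d$ when $n/\log p\to\infty$, by chi-squared tail bounds and a union bound. It is uniformly consistent in the relative operator norm when $n/p\to\infty$. The extra observations in Theorem 2 are therefore required by the prior, and not by the estimation problem.

### 4·2. *Scope*

The results are asymptotic, and the constant $c$ given by the proof is very small. The condition number in the example grows like a positive power of $p$, as it does in models with strong factors. We do not know the corresponding sample size for bounded condition numbers, and we make no claim for $n=O(p\log p)$. The theorems concern the exact posterior of $\Omega$, and do not address prediction error or the behaviour of a particular sampler.

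## Appendix

### *Proofs*

*Proof of Proposition* 1. Fix $0<s<\min(1,a_1,\nu/2)$. Jensen's inequality gives $a=E(\delta_2^{-s})\le(a_2-1)^{-s}<1$. Fix an integer $m>4B+4+2/s$ and put $\iota=p^{-2B-2}$. If $\Lambda_1$ has $k$ columns, let $\Lambda^*$ contain $\Lambda_1$ in columns $m+1,\ldots,m+k$ and zeros elsewhere. The constant $C$ may change from line to line.

The event

$$
\delta_1,\ldots,\delta_m\in[p,p+1],\qquad \delta_{m+1},\ldots,\delta_{m+k}\in[1,1+1/p]
$$

has probability at least $\exp(-Cp\log p)$. Condition on values in this event. Then $1\le\tau_h\le3(2p)^m$ for $h\le m+k$, and $\tau_h\ge p^m$ for $m\le h\le m+k$.

For $h\le m+k$, the density of $\lambda_{jh}$ is at least $p^{-C}$ on $[-2p^B,2p^B]$. Consider the $mp$ entries in the first $m$ columns and the $N(\Lambda_1)$ entries at which $\Lambda^*$ is nonzero. They all lie within $\iota$ of the corresponding entries of $\Lambda^*$ with probability at least $\exp[-C\{N(\Lambda_1)+p\}\log p]$.

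Let $Z$ be the sum of squares of all remaining loadings. It is conditionally independent of the entries just considered. By subadditivity of $x\mapsto x^s$,

$$
E(Z^s\mid\delta_1,\ldots,\delta_{m+k})\le p^{1-ms}E|\xi_{11}|^{2s}\{k+a/(1-a)\}=o(\iota^{2s}).
$$

Hence $Z\le\iota^2$ with conditional probability at least $1/2$. Independently, each $\sigma_j^2$ lies in $[(\Sigma_1)_{jj},(\Sigma_1)_{jj}+\iota]$ with probability at least $p^{-C}\exp(-b_\sigma/\sigma^2)$.

On these events the rows of $\Lambda-\Lambda^*$ have norm at most $\iota p$. The rows of $\Lambda^*$ have norm at most $p^{B/2}$. Therefore $d_\infty(\Omega,\Omega_1)\le2\iota p^{1+B/2}+\iota^2p^2+\iota\le p^{-B}$. □

*Proof of Proposition* 2. Condition 1 is immediate in both cases. In case (i), with $s$ and $a$ as above and $H=\lfloor e^p\rfloor$, Markov's inequality gives

$$
\Pi\Big(\sum_{h>H}\|\lambda_h\|^2>1/p\Big)\le Cp^{1+s}a^H,
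$$

which implies Condition 2. If $M\le p^b$, Condition 3 follows from Proposition 1 with $B=2b+4$ and $\sigma^2=1$. The same estimates apply to $(\kappa^{1/2}\Lambda,\kappa\Sigma)$ when $1\le\kappa\le p$. In that case we take $\sigma^2=1/\kappa$, and $b_\sigma p/\sigma^2=b_\sigma n/\log p=o(n)$.

In case (ii), the Poisson tail gives Condition 2. For $k\le p$, the probability of exactly $k$ columns is at least $\exp(-Cp\log p)$. A specified pattern with $N$ nonzero entries then has probability

$$
b_\pi\int_0^1\pi^N(1-\pi)^{pk-N+b_\pi-1}\,d\pi\ge(pk+b_\pi)^{-N-1}.
$$

Each nonzero loading and each $\sigma_j^2$ lies within $p^{-5}$ of its target with probability at least $p^{-C}$. These events together imply the event in Condition 3. □

We use two standard facts about $q$ independent and identically distributed vectors in $\mathbb R^K$ (Vershynin, 2018, Theorems 4.6.1 and 8.3.23).

First, suppose that the vectors are centred, isotropic and sub-Gaussian. With probability at least $1-2e^{-t^2}$, their sample second moment matrix is within $C(K^{1/2}+t)q^{-1/2}$ of $I$ in operator norm, provided that this bound is at most one. The constant depends only on the sub-Gaussian norm.

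Second, over a class of sets of Vapnik–Chervonenkis dimension $v\ge1$, the expected largest difference between empirical and true probabilities is at most $C(v/q)^{1/2}$, for an absolute constant $C$.

*Proof of Lemma* 1. Let $A'$ consist of the $p-2$ random rows. If $c_\alpha$ is small, the first fact gives $\|A'^{\mathrm T}A'/\{\alpha(p-2)\}-I\|\le1/4$ with probability tending to one. The two fixed rows add a positive semidefinite matrix of norm $K/2$. This proves (a), since $N(A)=\mathrm{tr}(A^{\mathrm T}A)$.

For (b), let $a$ denote a random row, and put $r=r_m(x)$. We may assume $r>0$. We claim that

$$
\mathrm{pr}\{|a^{\mathrm T}x|\ge(\alpha/2)^{1/2}r\}\ge\alpha(m+1)/32.\tag{A1}
$$

Order the coordinates so that $|x_1|\ge|x_2|\ge\cdots$.

Suppose first that $|x_{m+1}|\ge\alpha^{1/2}r$. One of $a_1,\ldots,a_{m+1}$ is nonzero with probability $1-(1-\alpha)^{m+1}\ge\alpha(m+1)/2$. Given everything except the sign of the first such entry, at least one of its two signs gives $|a^{\mathrm T}x|\ge\alpha^{1/2}r$. This proves (A1) in the first case.

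Otherwise, $Z=\sum_{i>m}a_ix_i$ satisfies $EZ^2=\alpha r^2$ and $EZ^4\le3\alpha^2r^4+\alpha\sum_{i>m}x_i^4\le4\alpha^2r^4$. The Paley–Zygmund inequality gives $\mathrm{pr}(Z^2\ge\alpha r^2/2)\ge1/16$. Adding the independent symmetric variable $\sum_{i\le m}a_ix_i$ reduces this probability by at most a factor of two. This proves (A1).

The sets $\{a:|a^{\mathrm T}x|\ge t\}$ are unions of two half-spaces, so their Vapnik–Chervonenkis dimension is $O(K)$. If $c_\alpha$ is small, the second fact and the bounded differences inequality show that, with probability tending to one, all their empirical probabilities are within $\alpha/128$ of the true ones. The count in (b) is then at least $3\alpha(m+1)(p-2)/128\ge\alpha(m+1)p/64$. □

The proof of Theorem 1 needs three more lemmas. For any matrix $W$, write $\tilde W=\Omega_0^{-1/2}W\Omega_0^{-1/2}$. For positive definite $W$ with eigenvalues $\mu_i$, put

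$$
\psi(\mu)=\tfrac12(\log\mu+\mu^{-1}-1),\qquad T_\zeta(W)=\sum_{i:\,|\mu_i-1|>\zeta}\psi(\mu_i).
$$

The function $\psi$ decreases on $(0,1]$, increases on $[1,\infty)$ and vanishes at one.

The first lemma is the testing and prior mass argument of Schwartz (1965) and Ghosal et al. (2000), with the exact exponent retained. Its use to exclude sets of small prior mass, and so obtain lower bounds, follows Castillo (2008).

**Lemma 2.** *Let $\Omega_0\ge I$ and $\tilde\Omega_1=I+(\mu-1)vv^{\mathrm T}$, where $\mu\ge1$ and $\|v\|=1$. For $0<\zeta\le1/16$, put*

$$
D=n\{\psi(\mu)+(\mu-1)\zeta^2+3/p\}-\log\Pi\{d_\infty(\Omega,\Omega_1)\le p^{-3}\}.
$$

*If $n\zeta^4/p\to\infty$, then, for every event $\mathcal B$ concerning $(\Lambda,\Sigma)$,*

$$
E_0\Pi(\mathcal B\mid Y)\le o(1)+e^D\int_{\mathcal B}\exp\{-(1-8\zeta)nT_\zeta(\tilde\Omega)\}\,d\Pi,
$$

*where the $o(1)$ term depends only on $n$, $p$ and $\zeta$.*

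*Proof.* Let $\mathcal G=\{\|\tilde S-I\|\le\zeta^2\}$. Its probability under $\Omega_0$ tends to one by the first fact above. Let $\ell$ be the log likelihood. On $\mathcal G$,

$$
\ell(\Omega_1)-\ell(\Omega_0)=-\frac n2\{\log\mu-(1-\mu^{-1})v^{\mathrm T}\tilde Sv\}\ge-n\{\psi(\mu)+(\mu-1)\zeta^2\}.
$$

If $d_\infty(\Omega,\Omega_1)\le p^{-3}$, then $(1-p^{-2})\Omega_1\le\Omega\le(1+p^{-2})\Omega_1$. Since $\mathrm{tr}(\Omega_1^{-1}S)\le2p$ on $\mathcal G$, it follows that $\ell(\Omega)-\ell(\Omega_1)\ge-3n/p$. Thus $\int e^{\ell(\Omega)-\ell(\Omega_0)}d\Pi\ge e^{-D}$ on $\mathcal G$, and Fubini's theorem gives

$$
E_0\{\Pi(\mathcal B\mid Y)1_{\mathcal G}\}\le e^D\int_{\mathcal B}\mathrm{pr}_\Omega(\mathcal G)\,d\Pi.
$$

Let $\mu_i$ be the eigenvalues of $\tilde\Omega$. Under $\Omega$, the diagonal entries of $\tilde S$ in an eigenbasis of $\tilde\Omega$ are independent, with laws $\mu_i\chi_n^2/n$. On $\mathcal G$ they all lie in $[1-\zeta^2,1+\zeta^2]$.

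Suppose that $|\mu_i-1|>\zeta$, and put $y=\mu_i^{-1}-1$. By the Chernoff bound, the $i$th entry lies in this interval with probability at most $\exp[-n\psi\{\mu_i/(1\pm\zeta^2)\}]$, where the sign is that of $\mu_i-1$. Using $\log(1+x)\le x$,

$$
\psi\{\mu_i/(1\pm\zeta^2)\}\ge\psi(\mu_i)-\zeta^2|y|/2.
$$

Now $\psi(\mu_i)=\{y-\log(1+y)\}/2$ is convex in $y$, vanishes at zero and is at least $y^2/8$ for $|y|<1$. As $|y|\ge\zeta/2$, we get $\psi(\mu_i)\ge\zeta|y|/16$. The last display is therefore at least $(1-8\zeta)\psi(\mu_i)$. Multiplying the probabilities over $i$ completes the proof. □

The next lemma bounds the number of loadings that are large relative to the distance of their column from the span of $A$. This count does not depend on the column scales, which is why those scales can be arbitrary. The small ball estimate in the proof is an elementary version of one in Rudelson & Vershynin (2015).

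Let $Q$ be the orthogonal projection onto the orthogonal complement of the column space of $A$. For $\beta>0$, define

$$
e_h=\|Q\lambda_h\|,\quad z_h=p^{2\beta-1/2}e_h,\quad t_0=\alpha p/128,\quad
m_h=\big\lfloor\#\{j:|\lambda_{jh}|>z_h\}/t_0\big\rfloor .
$$

Recall that $H=\lfloor e^p\rfloor$ and that $K\le c_\alpha p\le t_0/2$.

**Lemma 3.** *Under Condition 1 there is $c_1>0$, depending only on $\beta$ and the law of $\xi_{jh}$, with the following property. For each fixed $\alpha$, all large $p$ and every $u>0$,*

$$
\Pi\Big(\sum_{h\le H}m_h>u\Big)\le3\exp(-c_1\alpha pu\log p).
$$

*Proof.* Condition on $(\rho,b)$, so that the $m_h$ are independent. Fix $h$ and an integer $m\ge1$. Put $t=mt_0$ and $\mathcal J=\{j:b_{jh}=1\}$. The event $m_h\ge m$ is impossible if $\rho_h=0$ or $|\mathcal J|<t$. Otherwise we may take $\rho_h=1$ by scale invariance, and $q=|\mathcal J|-K\ge t/2$.

Choose a $q\times|\mathcal J|$ matrix $U$ with orthonormal rows and $UA_{\mathcal J}=0$, where $A_{\mathcal J}$ consists of the rows of $A$ in $\mathcal J$. With $\xi_{\mathcal J}=(\xi_{jh})_{j\in\mathcal J}$,

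$$
e_h=\min_x\|\lambda_h-Ax\|\ge\min_x\|\xi_{\mathcal J}-A_{\mathcal J}x\|\ge\|U\xi_{\mathcal J}\|.
$$

By the Cauchy–Binet formula, some $q\times q$ minor of $U$ has absolute value at least $2^{-p/2}$. Conditioning on the coordinates outside this minor shows that the density of $U\xi_{\mathcal J}$ is at most $e^{O(p)}$. A ball of radius $r$ in $\mathbb R^q$ has volume at most $(2\pi er^2/q)^{q/2}$, and $(p/q)^q\le e^p$. Hence

$$
\Pi(e_h\le p^{1/2-\beta}\mid\rho,b)\le e^{O(p)}p^{-\beta q}\le e^{O(p)}p^{-\beta t/2}.
$$

If $e_h>p^{1/2-\beta}$ and $m_h\ge m$, then at least $t$ of the $|\xi_{jh}|$ exceed $p^\beta$. Take $s>0$ with $E|\xi_{11}|^s<\infty$. For large $p$, this event has probability at most $2^p(E|\xi_{11}|^sp^{-\beta s})^t$.

Since $t\ge\alpha p/128$, factors $e^{O(p)}$ are $p^{o(t)}$. Therefore, for large $p$,

$$
\Pi(m_h\ge m\mid\rho,b)\le p^{-2c_2mt_0},\qquad c_2=\beta\min(s,1/2)/4 .
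$$

It follows that $E(p^{c_2t_0m_h}\mid\rho,b)\le1+\sum_{m\ge1}p^{-c_2mt_0}\le1+e^{-p}$. The product of these bounds over $h\le H$ is at most $e$. Markov's inequality gives the result with $c_1=c_2/128$. □

**Lemma 4.** *Fix $\mu_*>1$ and $\varepsilon>0$. Every sufficiently small $\eta>0$ has the following property, in all dimensions. If $\zeta\le\eta$, $W$ is positive definite, $\|u\|=1$ and*

$$
u^{\mathrm T}Wu\ge(1-2\eta)\mu_*,\qquad T_\zeta(W)\le\psi(\mu_*)+2\eta,
$$

*then $\|W-I-(\mu_*-1)uu^{\mathrm T}\|\le\varepsilon/2$.*

*Proof.* Take $\eta$ so small that $(1-2\eta)\mu_*>1+\eta$. The largest eigenvalue $\mu_1$ of $W$ is at least $(1-2\eta)\mu_*$, so it is counted in $T_\zeta(W)$, and $\psi(\mu_1)\le\psi(\mu_*)+2\eta$. Every other eigenvalue satisfies either $|\mu_i-1|\le\eta$ or

$$
\psi(\mu_i)\le\psi(\mu_*)-\psi\{(1-2\eta)\mu_*\}+2\eta .
$$

Let $v$ be a unit eigenvector for $\mu_1$. Then $\|W-I-(\mu_*-1)vv^{\mathrm T}\|\le\varphi(\eta)$, where the function $\varphi$ depends only on $\mu_*$ and tends to zero with $\eta$. Evaluating the quadratic form at $u$ gives

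$$
\|uu^{\mathrm T}-vv^{\mathrm T}\|^2=1-(u^{\mathrm T}v)^2\le\{2\eta\mu_*+\varphi(\eta)\}/(\mu_*-1).
$$

The claim follows from the triangle inequality. □

*Proof of Theorem* 1. Put $\mu_*=1/(1-\theta)$ and $\beta=\gamma/8$. Take $\eta<1/2$ from Lemma 4 and $c_1$ from Lemma 3. Choose, in this order,

$$
C_2=\max\Big[1,\frac{4C_0\{\psi(\mu_*)+2\}}{c_1\eta}\Big],\quad
J=\lceil(2C_2/\eta)^2\rceil,\quad \alpha=J^{-J},\quad c'=\frac{\eta}{4C_0\alpha},\quad c=\frac{c_\alpha}{2c'}.
$$

There is no circularity, because $c_1$, and hence $C_2$, does not depend on $\alpha$. For large $p$ we have $c'\kappa\le K\le2c'\kappa\le c_\alpha p$, so Lemma 1 applies and

$$
\eta n/(4C_0)\le\alpha pK\log p\le\eta n/(2C_0).\tag{A2}
$$

*Step* 1. *Three events of high posterior probability.* Put $\zeta=K^{-1/4}$. Then $\zeta\to0$ and $n\zeta^4/p\ge(\log p)/(2c')\to\infty$. The matrix $\Omega_1-\Omega_0$ is positive semidefinite of rank one, and $(1-\theta)\Omega_1\le\Omega_0$. Lemma 2 therefore applies with some $\mu\le\mu_*$. Condition 3, Lemma 1(a) and (A2) give $D\le n\{\psi(\mu_*)+\eta+o(1)\}$.

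We claim that, with posterior probability tending to one,

$$
T_\zeta(\tilde\Omega)\le\psi(\mu_*)+2\eta,\qquad \sum_{h>H}\|\lambda_h\|^2\le1,\qquad \sum_{h\le H}m_h\le C_2K.\tag{A3}
$$

For the first event this is immediate from Lemma 2. For the other two, Lemma 2 shows that it suffices for the complement to have prior probability $o(e^{-D})$. For the second, this follows from Condition 2 and $n=o(p^3)$. For the third, Lemma 3 and (A2) bound that probability by $3\exp[-n\{\psi(\mu_*)+2\}]$.

The rest of the proof is deterministic. Fix $(\Lambda,\Sigma)$ satisfying (A3). All order symbols below are uniform over such pairs.

*Step* 2. *Reduction to factor coordinates.* As $\mu\to\infty$, $\psi(\mu)\to\infty$. Also, $(\mu-1)^2/\psi(\mu)$ is bounded on bounded subsets of $(0,\infty)$. Hence there is $C_1$, depending only on $\theta$, such that

$$
\Omega\le C_1\Omega_0,\qquad \tilde\Omega-I=\Delta_1+\Delta_2,\quad \|\Delta_1\|\le\zeta,\quad\|\Delta_2\|_F\le C_1.
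$$

Since $Q\Omega_0Q=Q$, we have $Q\Omega Q\le C_1Q$, and so

$$
e_h^2\le C_1,\qquad \sum_he_h^2\le C_1p.\tag{A4}
$$

By Lemma 1(a), $Q_{jj}\ge1-2K/(\alpha p)\ge1/2$. As $\sigma_j^2Q_{jj}^2\le(Q\Omega Q)_{jj}\le C_1Q_{jj}$, it follows that $\Sigma\le2C_1I$.

Define

$$
F=M^{-1}(A^{\mathrm T}A)^{-1}A^{\mathrm T},\qquad x_h=F\lambda_h,\qquad V=\sum_{h\le H}x_hx_h^{\mathrm T}.
$$

Then $\lambda_h=MAx_h+Q\lambda_h$ and $\|F\|^2\le2/(\alpha p)$. The matrix $F\Omega_0F^{\mathrm T}=I-\theta ww^{\mathrm T}+FF^{\mathrm T}$ has norm at most two. Consequently

$$
\|F(\Omega-\Omega_0)F^{\mathrm T}\|_F\le2(\zeta K^{1/2}+C_1).
$$

By the bounds on $\Sigma$ and on the columns beyond $H$, the matrix $F\Omega F^{\mathrm T}-V$ is positive semidefinite with norm $O(1/p)$. Therefore

$$
\|V\|\le2C_1,\qquad\|V-I\|_F^2=o(K).\tag{A5}
$$

*Step* 3. *The vectors $x_h$ are nearly sparse.* Fewer than $(m_h+1)t_0$ entries of $\lambda_h$ exceed $z_h$ in absolute value. At most $p^{1-4\beta}\le t_0$ entries of $Q\lambda_h$ do so. Hence fewer than $(m_h+2)t_0\le\alpha(m_h+1)p/64$ entries of $MAx_h$ exceed $2z_h$ in absolute value. If $m_h+1\le1/\alpha$, Lemma 1(b) forces $M(\alpha/2)^{1/2}r_{m_h}(x_h)\le2z_h$, that is,

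$$
r_{m_h}(x_h)^2\le8p^{\gamma/2-1}e_h^2/(\alpha M^2).\tag{A6}
$$

Let $V_0$ be the part of $V$ contributed by the indices with $m_h=0$. By (A4), (A6) and $M^2K\ge c'p^\gamma$,

$$
\mathrm{tr}(V_0)\le8C_1p^{\gamma/2}/(\alpha M^2)=o(K).
$$

Thus $\|V_0\|_F^2\le\|V\|\,\mathrm{tr}(V_0)=o(K)$, and $V'=V-V_0$ satisfies $\|V'-I\|_F^2=o(K)$.

*Step* 4. *Sparse vectors cannot reduce the variance along $w$.* The idea of finding a scale of column sizes that carries little weight is borrowed from lower bounds for graph coverings and depth-two networks (Hansel, 1964; Pippenger, 1982).

Consider the $J$ disjoint intervals $(J^i,J^{i+1}]$, $i=0,\ldots,J-1$. By (A3), one of them, say $(L,JL]$, contains values $m_h$, $h\le H$, whose sum is at most $C_2K/J$. At most $C_2K/(JL)$ indices have $m_h\in(L,JL]$. By (A3) again, at most $C_2K/(JL)$ indices have $m_h>JL$.

Let $X$ have as columns those $x_h$, $h\le H$, with $1\le m_h\le L$, and put $G=XX^{\mathrm T}$. Then $V'-G$ is positive semidefinite with rank $r\le2C_2K/(JL)$. Write $\mu_i(\cdot)$ for eigenvalues in decreasing order. We have $0\le\mu_i(G)\le\mu_i(V')$ for all $i$, and $\mu_i(G)\ge\mu_{i+r}(V')$ for $i\le K-r$. Treating the eigenvalues above and below one separately gives

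$$
\|G-I\|_F^2\le\|V'-I\|_F^2+r\le2C_2K/(JL)+o(K).\tag{A7}
$$

Form $\bar X$ by retaining, in each column $x_h$ of $X$, only the $m_h$ entries of largest absolute value. Since $L+1\le J^J=1/\alpha$, the bound (A6) applies to each of these columns, and there are at most $C_2K$ of them. By (A4) and $M^2p/K\ge p^\gamma/(2c')$,

$$
\|X-\bar X\|_F^2\le8C_1C_2Kp^{\gamma/2-1}/(\alpha M^2)=o(1).
$$

As $\|X\|^2\le2C_1$ by (A5), the matrix $\bar G=\bar X\bar X^{\mathrm T}$ satisfies $\|\bar G-G\|_F=o(1)$.

The number of nonzero entries of $\bar G-I$ is at most $K+L\sum_{h\le H}m_h\le2C_2LK$. Every entry of $ww^{\mathrm T}$ equals $1/K$, and $L$ is bounded. The Cauchy–Schwarz inequality and (A7) therefore give

$$
|w^{\mathrm T}(\bar G-I)w|\le\frac{(2C_2LK)^{1/2}}{K}\Big\{\frac{2C_2K}{JL}+o(K)\Big\}^{1/2}=\frac{2C_2}{J^{1/2}}+o(1)\le\eta+o(1).
$$

Hence $w^{\mathrm T}Vw\ge w^{\mathrm T}Gw\ge1-\eta-o(1)$.

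*Step* 5. *Identification of the limit.* Put $g=F^{\mathrm T}w$. Then

$$
g^{\mathrm T}\Omega g\ge1-\eta-o(1),\qquad g^{\mathrm T}\Omega_1g\ge1,\qquad g^{\mathrm T}\Omega_0g=1-\theta+o(1).
$$

Let $u=\Omega_0^{1/2}g/\|\Omega_0^{1/2}g\|$. For large $p$, both $u^{\mathrm T}\tilde\Omega u$ and $u^{\mathrm T}\tilde\Omega_1u$ are at least $(1-2\eta)\mu_*$. We also have (A3) and $T_\zeta(\tilde\Omega_1)\le\psi(\mu_*)$. Lemma 4 applies to both matrices, with the same $u$, and gives $\|\tilde\Omega-\tilde\Omega_1\|\le\varepsilon$. Thus $-\varepsilon\Omega_0\le\Omega-\Omega_1\le\varepsilon\Omega_0$. The theorem follows because $\Omega_0\le\Omega_1$. □

*Proof of Corollary* 1. From (2),

$$
\omega^0_{11}=\omega^0_{22}=(2-\theta)M^2K/4+1,\qquad \omega^0_{12}=-\theta M^2K/4 .
$$

The leading $2\times2$ block of $\Omega_1$ is $vI$, where $v=M^2K/2+1$. On the event in Theorem 1, $|\omega_{12}|\le\varepsilon v$ and $\min(\omega_{11},\omega_{22})\ge(1-\varepsilon)v$. This gives the statements about correlations. The bound on the posterior mean follows because $\omega_{11}\ge0$ off that event. □

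*Proof of Proposition* 3. Take $C_0$ from Proposition 1 with $B=2b+4$, where $M\le p^b$. In the proof of Theorem 1, take $\eta$ so small that also $2\eta<\psi_\varepsilon=\min\{\psi(1-\varepsilon),\psi(1+\varepsilon)\}$.

The matrix $\Omega_+\le p^BI$ has loadings $M(A,\theta^{1/2}Aw)$, with at most $N(A)+p$ nonzero entries. Apply Lemma 2 with both of its matrices equal to $\Omega_+$, so that $\mu=1$, and with $\zeta=K^{-1/4}$. Proposition 1 and (A2) give $D\le n\{\eta+o(1)\}$. Hence $T_\zeta(\Omega_+^{-1/2}\Omega\Omega_+^{-1/2})\le2\eta$ with posterior probability tending to one. Once $\zeta\le\varepsilon$, this confines every eigenvalue of $\Omega_+^{-1/2}\Omega\Omega_+^{-1/2}$ to $[1-\varepsilon,1+\varepsilon]$. □

*Proof of Theorem* 2. Since $d(\Omega,\Omega_0)\le\|\tilde\Omega-I\|$, it suffices to prove (i) for the operator norm and (ii) for $d$.

For (i), apply Lemma 2 with $\Omega_1=\Omega_0$, $\zeta=\varepsilon/16$ and $\mathcal B=\{\|\tilde\Omega-I\|>\varepsilon\}$. On $\mathcal B$ we have $T_\zeta(\tilde\Omega)\ge\psi_\varepsilon$, with $\psi_\varepsilon$ as in the preceding proof. Proposition 1 gives $D\le3n/p+C'pk\log p$ for a constant $C'$, uniformly over $\mathcal F(k,B)$. Hence

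$$
E_0\Pi(\mathcal B\mid Y)\le o(1)+\exp(3n/p+C'pk\log p-n\psi_\varepsilon/2).
$$

This tends to zero uniformly if $n\ge4C'pk\log p/\psi_\varepsilon$.

For (ii), choose $\theta,\varepsilon'\in(0,1)$ with $\theta/(2-\theta)-2\varepsilon'>\varepsilon$. Put $\gamma=(B-1)/2$ and $M=p^{\gamma/2}$. By Proposition 2, Theorem 1 is available with tolerance $\varepsilon'$. If the constant $c$ in Theorem 2 is small enough, then $\kappa\le ck$ and $\kappa\to\infty$ imply both (3) and $K\le k$. Moreover, $\Omega_0\le(2p^{1+\gamma}+1)I\le p^BI$ for large $p$, so the matrix $\Omega_0$ in (2) belongs to $\mathcal F(k,B)$.

In the notation of the proof of Corollary 1, $v\le2\omega^0_{11}$. Therefore, with posterior probability tending to one,

$$
d(\Omega,\Omega_0)\ge\frac{|\omega^0_{12}|-\varepsilon'v}{\omega^0_{11}}\ge\frac{\theta}{2-\theta}-2\varepsilon'-o(1)>\varepsilon .\qquad\square
$$
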